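\documentclass{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{D_{\psi}}
\newcommand{\Rpsi}{R_{\psi}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\wsqd}{\texttt{WSqD}\xspace}
\newcommand{\wsd}{\texttt{WSD}\xspace}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Last Is Best, up to a Penalty: \\ A Short Convergence Proof for the WSqD Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
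\maketitle

\begin{abstract}
The \wsqd learning rate schedule follows a shifted inverse square root and then cools down linearly. \citet{ma2026} proved that it gives stochastic mirror descent the optimal $O(1/\sqrt{T})$ last-iterate rate, using a recursion over suffix averages in the first phase and a dyadic block decomposition in the second. We give a short, self-contained proof that handles both phases at once. Once an explicit deterministic penalty is subtracted from the expected losses, the last iterate is the \emph{best} iterate in the second half of the run, so the textbook analysis applies to it. The proof needs no suffix averages, blocks, moving reference points or Moreau envelopes. It gives the full theorem, with the constant $120$ reduced to $4$.
\end{abstract}

\noindent\textbf{Keywords:} learning rate schedule; last-iterate convergence; stochastic mirror descent; minimum principle

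\section{Introduction}
\label{sec:intro}

Training returns its last iterate, whereas the elementary theory of stochastic convex optimization controls the best iterate or an average. The difference matters for the design of learning rate schedules. Learning rates proportional to $1/\sqrt{t}$ can be used without knowing the horizon $T$, but their last iterate loses a factor of $\log T$ in the worst case \citep{shamir2013,harvey2019}. The \wsqd schedule of \citet{ma2026} removes this factor by spending the final fraction $\alpha$ of the run on a linear cooldown:
\begin{equation}
  \eta_t=
  \begin{cases}
    \dfrac{c_0}{\sqrt{t+T_0}}, & \text{if } 1\le t\le(1-\alpha)T,\\[10pt]
    \dfrac{c_0}{\sqrt{(1-\alpha)T+T_0}}\cdot\dfrac{T-t}{\alpha T}, & \text{if } (1-\alpha)T<t\le T.
  \end{cases}
  \label{eq:wsqd}
\end{equation}
Their main theorem concerns stochastic mirror descent with gradient bound $G$ and Bregman diameter $\Rpsi^2$. It states that, for $c_0>0$, $T_0\ge0$, $\alpha\in(0,1/2)$ and $T\ge\max\{2T_0,4/\alpha\}$,
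\begin{equation}
  \E[f(w_T)-f^*]\le\bigg(\frac{\Rpsi^2}{c_0}+c_0G^2\bigg)\frac{120+2\log(1/\alpha)}{\sqrt{T}}.
  \label{eq:original}
\end{equation}
A bound of this order for the best iterate takes a few lines, while the proof of \eqref{eq:original} takes several pages. We therefore ask:
\begin{quote}
\emph{Can the last-iterate guarantee for \wsqd be read off from the best-iterate analysis?}
\end{quote}

\subsection{Prior approaches}
\label{sec:prior}

\citet{ma2026} treat the two phases separately. They first locate a good checkpoint near the end of the base phase by the suffix-averaging recursion of \citet{shamir2013}, which requires a second, unweighted form of the mirror descent inequality. Following \citet{jain2021}, they then cut the cooldown into blocks of geometrically decreasing length and compare the best iterates of adjacent blocks. The first block and the final step need their own estimates.

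We know of no other proof of \eqref{eq:original} in the literature. The same rate can, however, be reached more quickly with general last-iterate techniques, applied to the second half of the run and adapted where necessary to Bregman geometry. These techniques are the proper benchmark for simplicity. There are three of them.
\begin{itemize}
  \item \emph{Weighted suffix averages} \citep{orabona2020,defazio2023}. One derives an identity for the difference of consecutive averages, bounds each difference, and telescopes. The outcome is a double sum with tail sums of the learning rates in its denominators.
  \item \emph{Moving reference points} \citep{zamani2025,liu2024}. One compares each iterate with a running convex combination of a minimizer and the iterates so far. The weights are chosen so that the intermediate losses cancel after Jensen's inequality is applied.
  \item \emph{Moreau envelopes} \citep{grimmer2026,condat2026}. One smooths the objective with a parameter that shrinks along the run, and proves a one-step inequality for the smoothed objective using proximal points.
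\end{itemize}

\subsection{This paper}

We choose a deterministic penalty $p_t$ that grows at the rate $\frac43G^2\eta_t/(T-t)$, and consider the numbers
\[
  v_t=\E[f(w_t)]-p_t,\qquad T/2\le t\le T.
\]
The penalty absorbs the noise term in the standard mirror descent inequality. With reference point $w_s$, that inequality becomes $\sum_{t\ge s}\eta_t(v_t-v_s)\le0$. If $s$ minimizes $v$, then no term is negative, so all terms vanish. After giving the unused rate $\eta_T$ a positive value, we conclude that $T$ also minimizes $v$. The usual best-iterate argument then finishes the proof. This has two consequences.
\begin{itemize}
  \item \textit{A simpler proof.} The only fact needed about the algorithm is the standard inequality, which we prove for completeness. It is invoked twice: at one past iterate, and at a minimizer of $f$.
  \item \textit{A sharper statement.} The constant $120$ in \eqref{eq:original} becomes $4$, and the condition $T\ge4/\alpha$ becomes $T\ge2$.
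\end{itemize}

\paragraph{Comparison with existing techniques.}
Each of the three techniques above builds an auxiliary sequence, proves a recursion for it, and unrolls the recursion into a general bound. That bound must then be evaluated for the schedule. We keep only elementary estimates of the kind needed in this last stage, and replace the earlier stages by the choice of the smallest of finitely many numbers.

The closest precedent is \citet{jain2021}, who use the best iterate of each block as a reference point. The penalty allows a single such choice to serve for the whole run. Two smaller devices are also borrowed. The free choice of an unused final learning rate appears in \citet{zamani2025}, and \citet{attia2025} analyze a suffix of the run as a run of its own. Subtracting a barrier and inspecting a minimizer is the classical way to prove a minimum principle, though we have not seen it used for last-iterate bounds.

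\section{Theoretical analysis}
\label{sec:theory}

This section recalls the setting of \citet{ma2026} and states the result.

\subsection{Problem setup and assumptions}

Let $\W\subseteq\mathbb{R}^d$ be closed and convex, and let $f:\W\to\mathbb{R}$ be convex with minimizer $w^*$ and minimum $f^*$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a mirror map $\psi$ with Bregman divergence
\[
  \D(u,w)\coloneqq\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle .
\]
Given $w_1\in\W$ and stochastic subgradients $\hg_t$, stochastic mirror descent computes
\begin{equation}
  w_{t+1}=\argmin_{w\in\W}\big\{\eta_t\langle\hg_t,w\rangle+\D(w,w_t)\big\},\qquad t\ge1.
  \label{eq:smd}
\end{equation}
Write $\F_t\coloneqq\sigma(w_1,\hg_1,\ldots,\hg_{t-1})$.

\begin{assumption}[Bounded subgradients]
\label{asm:lip}
The function $f$ is $G$-Lipschitz on $\W$, and $\|\hg_t\|_*\le G$ almost surely for every $t\ge1$.
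\end{assumption}

\begin{assumption}[Bregman geometry]
\label{asm:diam}
On $\W$, the map $\psi$ is of class $C^1$ and is $1$-strongly convex for $\|\cdot\|$. Moreover, $\Rpsi^2\coloneqq\sup_{u,w\in\W}\D(u,w)$ is finite.
\end{assumption}

\begin{assumption}[Unbiased oracle]
\label{asm:oracle}
We have $\E[\hg_t\mid\F_t]\in\partial f(w_t)$ for every $t\ge1$.
\end{assumption}

Under these assumptions $\W$ and $f$ are bounded, so every expectation below is finite.

\subsection{Convergence theory}

The following theorem is proved in Appendix~\ref{sec:proof}.

\begin{theorem}[Last-iterate bound for \wsqd]
\label{thm:main}
Under Assumptions~\ref{asm:lip}--\ref{asm:oracle}, run \eqref{eq:smd} with the schedule \eqref{eq:wsqd}, where $c_0>0$, $T_0\ge0$ and $\alpha\in(0,1/2)$. If $T\ge\max\{2T_0,2\}$, then
\begin{equation}
  \E[f(w_T)-f^*]\le\frac{4\Rpsi^2}{c_0\sqrt{T}}+\frac{2c_0G^2}{\sqrt{T}}\Big(1+\log\frac{1}{2\alpha}\Big).
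  \label{eq:main}
\end{equation}
\end{theorem}

\begin{remark}
The right-hand side of \eqref{eq:main} is at most
\[
  \bigg(\frac{\Rpsi^2}{c_0}+c_0G^2\bigg)\frac{4+2\log(1/\alpha)}{\sqrt{T}},
\]
and $T\ge4/\alpha$ implies $T\ge2$. Hence Theorem~\ref{thm:main} gives \eqref{eq:original} over its whole range of parameters. We do not require $(1-\alpha)T$ to be an integer.
\end{remark}

\paragraph{Warmup.}
The proof never uses the learning rates before time $T/2$. The bound is therefore unchanged if they are replaced by arbitrary nonnegative values, for example by a warmup.

\paragraph{Other schedules.}
Before its final evaluation, the proof uses only that $\eta_t/(T-t)$ is positive and non-decreasing on a range $m\le t<T$. For any deterministic schedule with this property, inequality \eqref{eq:general} below gives
\[
  \E[f(w_T)-f^*]\le\frac{\Rpsi^2}{\sum_{t=m}^{T-1}\eta_t}+\frac{4G^2}{3}\sum_{t=m}^{T-1}\frac{\eta_t}{T-t}.
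\]
This covers constant rates, linear decay and warmup-stable-decay (\wsd). It also shows what the cooldown does. Without one, the last sum is harmonic and contributes $\log T$. A linear cooldown caps its last $\alpha T$ terms, which leaves $\log(1/\alpha)$.

\section{Related work}

\paragraph{Cooldown schedules.}
\citet{jain2021} removed the logarithmic loss of the last iterate with a horizon-dependent, piecewise constant schedule. Linear decay does the same \citep{zamani2025,defazio2023}, including for composite stochastic mirror descent \citep{liu2024}. \citet{schaipp2025} evaluated the general bound of \citet[Theorem~10]{defazio2023} for \wsd in the unconstrained Euclidean setting. Their result already shows a logarithmic dependence on the cooldown fraction.

\paragraph{Exact last-iterate bounds.}
Moving reference points and Moreau envelopes can give more than we aim for here. They yield exact worst-case values for the subgradient method \citep{zamani2025}, for smooth stochastic gradient descent \citep{grimmer2026}, and for its proximal version \citep{condat2026}. A time-varying envelope also underlies the almost sure rates of \citet{ou2026}. Our argument concerns expectations only, and we do not claim that its constants are optimal.

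\section{Conclusion}

Under \wsqd, the last iterate is the best iterate of the second half of the run, up to a deterministic penalty of order $\log(1/\alpha)/\sqrt{T}$. This reduces the theorem of \citet{ma2026} to the standard mirror descent inequality and a few elementary sums. The argument relies on the minimizing index being deterministic. It would be interesting to find an equally short proof of a high-probability bound, where the natural index depends on the future of the trajectory.

\appendix

\section{Convergence analysis (proof of Theorem~\ref{thm:main})}
\label{sec:proof}

We first recall the standard inequality for mirror descent. The proof then has three steps: we construct the penalty, show that the last iterate minimizes the penalized loss, and evaluate two sums.

\subsection{Preliminaries}

The following lemma is classical; see, e.g., \citet{beck2017}.

\begin{lemma}
\label{lem:basic}
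Run \eqref{eq:smd} with deterministic learning rates $\eta_t\ge0$. For every $1\le s\le T$ and every $\F_s$-measurable $u\in\W$,
\begin{equation}
  \sum_{t=s}^{T}\eta_t\,\E[f(w_t)-f(u)]\le\E[\D(u,w_s)]+\frac{G^2}{2}\sum_{t=s}^{T}\eta_t^2 .
  \label{eq:basic}
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition for \eqref{eq:smd} and the definition of $\D$ give
\[
  \eta_t\langle\hg_t,w_{t+1}-u\rangle
  \le\langle\nabla\psi(w_{t+1})-\nabla\psi(w_t),u-w_{t+1}\rangle
  =\D(u,w_t)-\D(u,w_{t+1})-\D(w_{t+1},w_t).
\]
Young's inequality and the strong convexity of $\psi$ give
\[
  \eta_t\langle\hg_t,w_t-w_{t+1}\rangle
  \le\tfrac12\eta_t^2G^2+\tfrac12\|w_{t+1}-w_t\|^2
  \le\tfrac12\eta_t^2G^2+\D(w_{t+1},w_t).
\]
Add the two inequalities, sum over $s\le t\le T$, and take expectations. The divergences telescope, and $\E\langle\hg_t,w_t-u\rangle\ge\E[f(w_t)-f(u)]$ by Assumption~\ref{asm:oracle}, because $w_t$ and $u$ are $\F_t$-measurable.
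\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $m\coloneqq\lceil T/2\rceil\le T-1$. For $m\le t<T$, the schedule \eqref{eq:wsqd} reads $\eta_t=(T-t)\rho(t)$, where
\begin{equation}
  \rho(x)\coloneqq\frac{c_0}{(T-\bar x)\sqrt{\bar x+T_0}},\qquad
  \bar x\coloneqq\min\{x,(1-\alpha)T\},\qquad x\in[T/2,T].
  \label{eq:rho}
\end{equation}
The function $\rho$ is non-decreasing: its logarithmic derivative is $\frac{1}{T-x}-\frac{1}{2(x+T_0)}>0$ up to $(1-\alpha)T$, and it is constant afterwards. Since $\eta_T$ has no effect on $w_1,\ldots,w_T$, we may reset it to
\[
  \eta_T\coloneqq\rho(T-1)>0 .
\]

\paragraph{Step 1: a penalty that absorbs the noise.}
For $m\le t\le T$, define
\[
  p_t\coloneqq\frac{4G^2}{3}\sum_{k=m}^{t-1}\rho(k)
  \qquad\text{and}\qquad
  v_t\coloneqq\E[f(w_t)]-p_t .
\]
If $m\le k<T$ and $n=T-k$, the monotonicity of $\rho$ gives
\[
  \sum_{t=k+1}^{T}\eta_t\ge\Big(\frac{n(n-1)}{2}+1\Big)\rho(k)\ge\frac38\,(n^2+1)\,\rho(k),
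\]
where the second inequality is $(n-2)^2+1\ge0$. Recall that $n\rho(k)=\eta_k$ and $\rho(T-1)=\eta_T$. Hence, for $m\le s<T$,
\[
  \sum_{t=s}^{T}\eta_t(p_t-p_s)
  =\frac{4G^2}{3}\sum_{k=s}^{T-1}\rho(k)\sum_{t=k+1}^{T}\eta_t
  \ge\frac{G^2}{2}\sum_{k=s}^{T-1}\big(\eta_k^2+\rho(k)^2\big)
  \ge\frac{G^2}{2}\sum_{t=s}^{T}\eta_t^2 .
\]
Subtracting this from \eqref{eq:basic}, we obtain, for $m\le s<T$ and $\F_s$-measurable $u\in\W$,
\begin{equation}
  \sum_{t=s}^{T}\eta_t\big(v_t+p_s-\E[f(u)]\big)\le\E[\D(u,w_s)].
  \label{eq:noiseless}
\end{equation}

\paragraph{Step 2: the last iterate is the best.}
Let $v_s$ be the smallest of the deterministic numbers $v_m,\ldots,v_T$. If $s<T$, then \eqref{eq:noiseless} with $u=w_s$ reads
\[
  \sum_{t=s}^{T}\eta_t(v_t-v_s)\le0 .
\]
No term is negative and $\eta_T>0$, so $v_T=v_s$. In either case, $v_T\le v_t$ for all $m\le t\le T$.

Now apply \eqref{eq:noiseless} with starting index $m$ and $u=w^*$. Since $p_m=0$, it gives $(v_T-f^*)\sum_{t=m}^{T}\eta_t\le\Rpsi^2$, that is,
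\begin{equation}
  \E[f(w_T)-f^*]\le\frac{\Rpsi^2}{\sum_{t=m}^{T}\eta_t}+p_T .
  \label{eq:general}
\end{equation}

\paragraph{Step 3: evaluating the two terms.}
Let $N\coloneqq T-m=\lfloor T/2\rfloor$, so that $N(N+1)\ge(T^2-1)/4$. Since $T_0\le T/2$, we have $\rho(T/2)\ge2c_0/T^{3/2}$, and therefore
\[
  \sum_{t=m}^{T}\eta_t\ge\Big(\frac{N(N+1)}{2}+1\Big)\rho(T/2)\ge\frac{T^2}{8}\cdot\frac{2c_0}{T^{3/2}}=\frac{c_0\sqrt{T}}{4}.
\]
In \eqref{eq:rho} we have $\bar x\ge T/2$ and $T-\bar x=\max\{T-x,\alpha T\}$. As $4\sqrt2/3<2$, it follows that
\[
  p_T\le\frac{4\sqrt2\,c_0G^2}{3\sqrt{T}}\sum_{n=1}^{N}\frac{1}{\max\{n,\alpha T\}}
  \le\frac{2c_0G^2}{\sqrt{T}}\int_0^{T/2}\frac{\mathrm{d}y}{\max\{y,\alpha T\}}
  =\frac{2c_0G^2}{\sqrt{T}}\Big(1+\log\frac{1}{2\alpha}\Big).
\]
Inserting these two estimates into \eqref{eq:general} proves \eqref{eq:main}. \qed

\end{document}
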